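# On the profile likelihood and the likelihood of ranks in the semi-parametric proportional odds model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Cox model, the profile likelihood is proportional to the marginal likelihood of the ranks. We ask what remains of this identity when the profiled baseline is only implicitly defined, as in the version of the proportional odds model treated by Hirose (*Bernoulli* **22** (2016) 589–614). Normalize both likelihoods at $\beta=0$, and let $x$ be the range of the linear predictor. For every right-censored sample without tied failures, their ratio lies between $1$ and $\cosh^2(x/4)$. Without censoring, the upper bound improves to $\sinh(x/2)/(x/2)$. All three bounds are sharp, and none depends on the sample size. We also bound every derivative of the log ratio, and express the ratio through the determinant of Hirose's operator $I-\mathrm d_A\Psi$. Consequently the two maximum likelihood estimators differ by $O(1/n)$, and for uncensored data the profile likelihood gives confidence sets with finite-sample coverage.

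## 1. Introduction

Consider the proportional odds model
$$\Pr(T>t\mid Z)=\frac1{1+e^{\beta'Z}A(t)},$$
with right-censored observations $(U_i,\delta_i,Z_i)$, $i=1,\dots,n$. Let $t_1<\dots<t_J$, $J\ge1$, be the observed failure times, assumed untied, and put $n_j=\#\{i:U_i\ge t_j\}$. Subjects censored before $t_1$ affect nothing below, so we discard them. Write $\rho_i=e^{-\beta'Z_i}$.

For a step function $A$ with jumps $b_j>0$ at $t_j$, the likelihood used by Kosorok [10] and Hirose [5] is
$$L(\beta,A)=\prod_{j=1}^Jb_j\prod_{i=1}^n\frac{\rho_i}{\{\rho_i+A(U_i)\}^{1+\delta_i}}.\tag{1.1}$$
Its maximizer $\hat A=\hat A_{\beta,F_n}$ is defined implicitly by $A=\Psi(A)$, where
$$\Psi(A)(t)=\sum_{t_j\le t}\Big\{\sum_{U_i\ge t_j}\frac{1+\delta_i}{\rho_i+A(U_i)}\Big\}^{-1}.$$
The profile likelihood is $P(\beta)=L(\beta,\hat A)$.

The baseline can also be removed by invariance. If it is continuous and unbounded, then $A(T_i)$ has survival function $\rho_i/(\rho_i+y)$. Hence the probability that $T_1,\dots,T_n$ fall in an order compatible with the data is
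$$M(\beta)=\int_{(0,\infty)^J}L(\beta,A)\prod_j\frac{db_j}{b_j}.$$
This is the marginal likelihood of Kalbfleisch and Prentice [9]. In the Cox model, both constructions give the partial likelihood (see [9] and Johansen [8]). That identity comes from an explicit formula for the maximizer. The purpose of this paper is to find out how far
$$R(\beta)=\frac{M(\beta)/M(0)}{P(\beta)/P(0)}$$
can be from one when there is no such formula.

Murphy, Rossini and van der Vaart [12] proved efficiency of maximum likelihood in this model, using a slightly different discretization. Hirose [5] studied the derivatives of $\hat A$ through the operator $I-\mathrm d_A\Psi$, under a contraction condition. Hunter and Lange [7] used concavity in the logarithms of the jumps for computation, and we use this concavity too.

Pettitt [13] approximated $M$ near $\beta=0$, and Lam and Leung [11] evaluated it by simulation. Bickel and Ritov [1] showed that ranks lose no information asymptotically; see Hoff and Basu [6] for recent work. These results connect the two likelihoods to first order, near the true value of a correctly specified model. We know of no earlier comparison that holds for arbitrary data with a constant free of $n$.

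Comparing $M$ with $P$ is a Laplace approximation with one variable per failure, a regime in which the usual theory fails (Shun and McCullagh [17]). We instead eliminate the variables one at a time, an idea taken from Gurvits's proof of the van der Waerden inequality [3].

Section 2 gives two examples, and Section 3 contains the main results. Sections 4 and 5 determine the best constants in the examples. Section 6 gives consequences for inference. The likelihood of [12] is treated in the Appendix.

## 2. Examples

Throughout, $x=\max_i\beta'Z_i-\min_i\beta'Z_i$.

### 2.1. Example 1 (two samples with censoring)

If $Z_i$ takes the values $0$ and $1$, then $e^x$ is the odds ratio between the groups. At odds ratio $2$, Theorem 3.1 gives $1\le R\le1.031$. At odds ratio $4$, it gives $1\le R\le9/8$. The group sizes and the pattern of censoring are arbitrary. In Section 4 we show that two samples already exhaust the bound.

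### 2.2. Example 2 (uncensored responses)

Without censoring, $M(\beta)$ is the probability of the observed ranking. Label the subjects in increasing order of response. The inequality $R\ge1$ then says that, for all $b_1,\dots,b_n>0$,
$$\Pr(T_1<\dots<T_n)\ge\frac{(n+1)^{n+1}}{n!}\prod_{j=1}^n\frac{\rho_jb_j}{(\rho_j+b_1+\dots+b_j)^2}.$$
The sharp reverse inequality is proved in Section 5.

## 3. Main results

Both theorems are deterministic. The data need not come from the model.

**Theorem 3.1.** *For every data set and every $\beta$,*
$$1\le R(\beta)\le\cosh^2(x/4),\tag{3.1}$$
*and $R(\beta)=1$ only if $x=0$.*

Let $S_0=1$, and let $S_j=\prod_{l\le j}n_l/(n_l+1)$ be the survival estimator of Prentice [14].

**Theorem 3.2.** *For each $x_0$ there is a constant $C$, depending on $x_0$ alone, such that the following hold whenever $x\le x_0$.*

(a) *For every vector $v$ and every $k\ge1$,*
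$$\Big|\frac{d^k}{ds^k}\Big|_{s=0}\log R(\beta+sv)\Big|\le k!\,C^k\max_i|v'Z_i|^k.$$

(b) *We have $0<\det\{I-\mathrm d_A\Psi(\hat A)\}\le S_J$ and*
$$\Big|\log R(\beta)-\frac12\log\frac{S_J}{\det\{I-\mathrm d_A\Psi(\hat A)\}}\Big|\le C\sum_{j=1}^J(S_{j-1}-S_j)^2.$$

*Note on part (b).* The determinant is taken on the space of step functions with jumps at $t_1,\dots,t_J$, which contains the range of $\mathrm d_A\Psi$. The sum on the right equals $n/(n+1)^2$ without censoring. It is always at most $1/(n_J+1)$, so it is also $O(1/n)$ when a positive fraction of subjects reaches the end of the study, as in [5]. In these cases a determinant adjustment of the Cox–Reid type [2] recovers $M$ with relative error $O(1/n)$, although there may be $n$ nuisance parameters.

### 3.1. Proof of Theorem 3.1

We regard $\rho\in(0,\infty)^n$ as a free variable, with $p=\min_i\rho_i$ and $q=\max_i\rho_i$. The vector $\rho+b$ is obtained by adding the scalar $b$ to each coordinate, and $\partial=\sum_i\partial/\partial\rho_i$. When $j$ is fixed we write $m=n_j$. Put
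$$c(u)=(1+1/u)^{u+1},\qquad u>0.$$

**(Step 1) Two recursions.** Let $G_j=\{i:t_j\le U_i<t_{j+1}\}$, with $t_{J+1}=\infty$, and $h_j(\rho)=\prod_{i\in G_j}\rho_i^{-1-\delta_i}$. Starting from $P_{J+1}=M_{J+1}=1$, define $f_j=h_jP_{j+1}$ and
$$P_j(\rho)=\max_{b>0}\,bf_j(\rho+b),\qquad M_j(\rho)=\int_0^\infty(h_jM_{j+1})(\rho+b)\,db.\tag{3.2}$$
Then $P(\beta)=P_1\prod_i\rho_i$ and $M(\beta)=M_1\prod_i\rho_i$.

We claim that $P_j$ is positive, analytic, nonincreasing in each coordinate and homogeneous of degree $-n_j$, and that $\log P_j$ is concave in $(\log\rho_i)_i$. Suppose this holds for $j+1$. Then $f_j$ has the same properties, with degree $-(m+1)$. Thus
$$\alpha_i=-\frac{\partial\log f_j}{\partial\log\rho_i}\ge0,\qquad\sum_i\alpha_i=m+1.$$

Since $\log(\rho_i+b)$ is convex in $(\log\rho_i,\log b)$, the function $\log\{bf_j(\rho+b)\}$ is jointly concave in $(\log\rho,\log b)$. Its second derivative in $\log b$ is strictly negative, because of the factor $h_j$. Its first derivative in $\log b$ is
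$$1-\sum_i\alpha_i(\rho+b)\frac b{\rho_i+b},$$
which is positive for $b<p/m$ and negative for $b>q/m$. So there is a unique maximizer $a_j=a_j(\rho)$. It is analytic by the implicit function theorem, and
$$p\le ma_j\le q.\tag{3.3}$$
Maximizing over $b$ preserves monotonicity and joint concavity, and raises the degree by one. This proves the claim. With $\hat A_j=\hat A(t_j)$ and $\hat A_0=0$, we have
$$\hat A_j=\hat A_{j-1}+a_j(\rho+\hat A_{j-1}).$$

The function $M_j$ is also nonincreasing and homogeneous of degree $-n_j$. At $\mathbf 1=(1,\dots,1)$, (3.2) gives $M_j=M_{j+1}/m$ and $P_j=P_{j+1}/\{mc(m)\}$. Hence
$$R_j=\frac{M_j}{P_j\prod_{l\ge j}c(n_l)}$$
is finite, equals one at constant vectors, and satisfies $R_1(\rho)=R(\beta)$.

**(Step 2) Lower bound for one elimination.** Put $\tau_j=-1/\partial\log f_j$. The first-order condition and the envelope theorem give
$$a_j=\tau_j(\rho+a_j),\qquad\partial\log P_j=-\frac1{a_j},\qquad\frac1{\tau_j}=\sum_{i\in G_j}\frac{1+\delta_i}{\rho_i}+\frac1{a_{j+1}}.\tag{3.4}$$
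Terms containing $a_{J+1}$ are omitted. Differentiating the first equation,
$$\{1+\partial a_j(\rho)\}\{1-(\partial\tau_j)(\rho+a_j)\}=1.\tag{3.5}$$
The second factor is $-a_j^2$ times the second derivative of $b\mapsto\log\{bf_j(\rho+b)\}$ at $a_j$, so it is positive.

We show by backward induction that $\partial\tau_j\ge1/(m+1)$ and $\partial a_j\ge1/m$. By (3.4), the induction hypothesis and the Cauchy–Schwarz inequality,
$$\frac{\partial\tau_j}{\tau_j^2}\ge\sum_{i\in G_j}\frac{1+\delta_i}{\rho_i^2}+\frac{n_{j+1}}{(n_{j+1}a_{j+1})^2}\ge\frac1{(m+1)\tau_j^2}.\tag{3.6}$$
The bound on $\partial a_j$ then follows from (3.5).

Define
$$\varepsilon_j(\rho)=\frac{f_j(\rho)}{c(m)f_j(\rho+a_j)}=\frac1{c(m)}\exp\int_0^1\frac{a_j\,ds}{\tau_j(\rho+sa_j)}.\tag{3.7}$$
Since $\tau_j(\rho+sa_j)\le a_j\{1-(1-s)/(m+1)\}$, the integral is at least $\log c(m)$. Therefore $\varepsilon_j\ge1$.

**(Step 3) Upper bound for one elimination.** Put $m_i=\rho_i/a_j$ and $\omega_i=\alpha_i(\rho+a_j)/(m_i+1)$. The first-order condition gives $\sum\omega_i=1$, and homogeneity then gives $\sum\omega_im_i=m$. By concavity in $\log\rho$,
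$$\log\frac{f_j(\rho)}{f_j(\rho+a_j)}\le\sum_i\alpha_i(\rho+a_j)\log\frac{\rho_i+a_j}{\rho_i}=\sum_i\omega_i\log c(m_i).$$
The function $\log c(u)-\log\{1+1/(2u)\}$ is concave, since its second derivative is $-1/\{u(u+1)(2u+1)^2\}$. Applying Jensen's inequality to this function and to the logarithm,
$$\varepsilon_j\le\frac{1+\frac12\sum_i\omega_i/m_i}{1+1/(2m)}\le1+\frac{a_j}2\Big(\sum_i\frac{\omega_i}{\rho_i}-\frac1{\bar\rho}\Big),\qquad\bar\rho=\sum_i\omega_i\rho_i.$$
Now $1/\rho_i\le(p+q-\rho_i)/(pq)$ and $\bar\rho/(pq)+1/\bar\rho\ge2/\sqrt{pq}$. So the last bracket is at most $(p^{-1/2}-q^{-1/2})^2$, which is the bound of Shisha and Mond [16]. Let
$$w=w(p,q)=\frac{(\sqrt p+\sqrt q)^2}{4\sqrt{pq}}=\cosh^2\Big(\frac14\log\frac qp\Big).$$
Then $-\partial\log w=\frac12(p^{-1/2}-q^{-1/2})^2$, and we have proved
$$1\le\varepsilon_j\le1-a_j\,\partial\log w.\tag{3.8}$$

**(Step 4) The errors do not accumulate.** Since $f_j=c(m)\varepsilon_jP_j/a_j$, recursion (3.2) becomes
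$$(P_jR_j)(\rho)=\int_0^\infty\Big(\varepsilon_jR_{j+1}\frac{P_j}{a_j}\Big)(\rho+b)\,db.\tag{3.9}$$
Suppose $1\le R_{j+1}\le w$ everywhere, as is true for $j=J$. By (3.4) and (3.8),
$$-\partial P_j\le\varepsilon_jR_{j+1}\frac{P_j}{a_j}\le(w-a_j\partial w)\frac{P_j}{a_j}=-\partial(wP_j).$$
Integration gives $1\le R_j\le w$, and (3.1) follows.

If $x>0$, take the last $j$ for which $\rho$ is not constant on the risk set at $t_j$. If $j<J$, then $n_{j+1}a_{j+1}$ equals the common value of $\rho_i$ on the next risk set. So the Cauchy–Schwarz inequality in (3.6) is strict along the whole ray $\rho+b$. On that ray $\varepsilon_j>1$, and (3.9) gives $R_j>1,\dots,R_1>1$. ∎

### 3.2. Proof of Theorem 3.2

We extend the preceding argument to complex $\rho$. Let $\mathbb H$ be the open right half-plane.

**(Step 1) Holomorphic extension.** We show that $\tau_j$ and $a_j$ extend to holomorphic maps $\mathbb H^n\to\mathbb H$. The fixed-point argument is a standard one; compare Helton, Rashid Far and Speicher [4].

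Given the extension of $a_{j+1}$, the last formula of (3.4) extends $\tau_j$. By the identity theorem, $\tau_j(z\rho)=z\tau_j(\rho)$ whenever $\rho,z\rho\in\mathbb H^n$. Hence
$$\tau_j(\rho+b)=b\,\tau_j(\mathbf 1+\rho/b)\sim\frac b{m+1}\qquad\text{as }b\to\infty\text{ in }\overline{\mathbb H}.$$
So $b\mapsto\tau_j(\rho+b)$ maps every sufficiently large closed half-disc into its interior. It therefore has a unique fixed point $a_j(\rho)\in\mathbb H$, at which its derivative has modulus less than one. The implicit function theorem shows that $a_j$ is holomorphic.

The formula $P_j=a_jf_j(\rho+a_j)$ extends $P_j$ without zeros. The integral defining $M_j$ is holomorphic on $\mathbb H^n$ by dominated convergence. Identities (3.4), (3.5) and (3.7) persist, as does the differentiated form of (3.9):
$$R_j-a_j\,\partial R_j=\varepsilon_jR_{j+1}.\tag{3.10}$$

**(Step 2) Estimates free of the dimension.** For $0<\theta<1$, consider the open convex cone
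$$\mathcal C_\theta=\{\rho\in\mathbb C^n:\max_i|\rho_i-\mu|<\theta\mu\text{ for some }\mu>0\}.$$
In this proof, $O(\cdot)$ denotes a bound valid on every $\mathcal C_\theta$, with a constant depending only on $\theta$. Put $r=\operatorname{Re}\rho_1$ and $D=\max_i|\rho_i-\rho_1|$. Then $r$ is comparable with $\mu$, and $D=O(r)$.

By the Schwarz–Pick lemma, a holomorphic map $\mathbb H^n\to\mathbb H$ does not increase hyperbolic distance, where distance in $\mathbb H^n$ is the maximum over coordinates. The disc $|z-\mu|<\theta\mu$ is a hyperbolic disc, and both $ma_j$ and $(m+1)\tau_j$ send $z\mathbf 1$ to $z$. Therefore
$$|ma_j-\mu|<\theta\mu,\qquad|(m+1)\tau_j-\mu|<\theta\mu.\tag{3.11}$$

The sup-norm ball of radius $(1-\theta)\mu/2$ about $\rho$ lies in $\mathcal C_{(1+\theta)/2}$. By Cauchy's estimate, each derivative in a direction of sup-norm one thus costs a factor $O(1/r)$. Taylor's formula about $\rho_1\mathbf 1$ gives the following rule for a holomorphic $g$ and a number $B$:
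$$g=O(B),\quad g\text{ and }\nabla g\text{ vanish at constant vectors}\quad\Longrightarrow\quad g=O(BD^2/r^2).\tag{3.12}$$

From (3.11), both $\partial a_j$ and $\lambda=(\partial\tau_j)(\rho+a_j)$ are $O(1/m)$, and $\partial^2\tau_j=O(1/(mr))$. For $0\le s\le1$, it follows that
$$\tau_j(\rho+sa_j)/a_j=1-(1-s)\lambda+O(m^{-2}).$$
The reciprocal of the left side is $O(1)$, again by (3.11). Also $\lambda=\partial a_j+O(m^{-2})$ by (3.5), and $\log c(m)=1+1/(2m)+O(m^{-2})$. Substitution in (3.7) yields
$$\varepsilon_j=1+\chi_j+O(m^{-2}),\qquad\chi_j=\tfrac12(\partial a_j-1/m)=O(1/m).\tag{3.13}$$

The functions $\varepsilon_j-1$, $\chi_j$ and $R_j-1$ are nonnegative on $(0,\infty)^n$ and vanish at constant vectors. Their gradients therefore vanish at real constant vectors, and by continuation at complex ones. By (3.12), both $\varepsilon_j-1$ and $\chi_j$ are $O(D^2/(mr^2))$.

**(Step 3) Boundedness of $R_j$.** For $\rho\in\mathcal C_\theta$, solve
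$$b'(s)=a_j(\rho+b(s)),\qquad b(0)=0.$$
By (3.11), the velocity $a_j\mathbf 1$ belongs to $\mathcal C_\theta$ and grows at most linearly. So the path $\rho+b(s)$ exists for all $s\ge0$ and stays in $\mathcal C_\theta$.

Along the path, $D$ is constant and $r'\ge\kappa r/m$, where $\kappa>0$ depends only on $\theta$. Thus $b(s)\to\infty$, and $R_j\to1$ by homogeneity. Equation (3.10) gives
$$R_j(\rho)=\int_0^\infty e^{-s}(\varepsilon_jR_{j+1})(\rho+b(s))\,ds.$$
Let $W=\exp(KD^2/r^2)$. If $K=K(\theta)$ is large enough, then along the path
$$-W'/W\ge\frac{2K\kappa D^2}{mr^2}\ge|\varepsilon_j|-1.$$
Hence $|R_{j+1}|\le W$ on $\mathcal C_\theta$ implies
$$|R_j(\rho)|\le\int_0^\infty e^{-s}(W-W')\,ds=W(\rho).$$
By induction, $R_j=O(1)$ for all $j$.

**(Step 4) Proof of (a).** Normalize $\max_i|v'Z_i|=1$. There are $\theta<1$ and a disc about zero, both depending only on $x_0$, such that $(\rho_ie^{-zv'Z_i})_i\in\mathcal C_\theta$ for $z$ in the disc. By Step 3 and Cauchy's estimate, $|R(\beta+zv)-R(\beta)|\le1/2$ on a smaller such disc. Since $R(\beta)\ge1$, the function $\log\{R(\beta+zv)/R(\beta)\}$ is holomorphic and bounded by one there. Cauchy's estimate gives (a).

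**(Step 5) Proof of (b).** By (3.10) and Step 3, $R_j-R_{j+1}=O(1/m)$. Hence $a_j\partial R_j=a_j\partial R_{j+1}+O(m^{-2})$. Using (3.10) again, with (3.13) and Taylor's formula,
$$R_j(\rho)=(1+\chi_j)R_{j+1}(\rho+a_j)+O(m^{-2}).$$
The remainder and its gradient vanish at constant vectors, so (3.12) improves it to $O(D^2/(m^2r^2))$. For real $\rho$, the left side and the main term are at least one, and we may take logarithms. The bound on $\chi_j$ then gives
$$\log R_j(\rho)-\log R_{j+1}(\rho+a_j)=\frac12\log\frac{1+\partial a_j}{1+1/m}+O\Big(\frac{D^2}{m^2r^2}\Big).\tag{3.14}$$

Let $\Psi_j$ be the $j$th jump of $\Psi(A)$. The derivative of $\log L$ in $b_j$ is $1/b_j-1/\Psi_j$. So at $\hat A$ the negative Hessian of $\log L$ is $\operatorname{diag}(b_j^{-2})(I-\mathrm d_A\Psi)$. Maximizing out a variable replaces the Hessian by its Schur complement. Eliminating $b_J,\dots,b_1$ in turn, and reading the pivots from (3.5), we get
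$$\det\{I-\mathrm d_A\Psi(\hat A)\}=\prod_j\{1+(\partial a_j)(\rho+\hat A_{j-1})\}^{-1}\in(0,S_J].$$

Now sum (3.14) over $j$ at the points $\rho+\hat A_{j-1}$, which all lie in one cone determined by $x_0$. The left side telescopes to $\log R(\beta)$. By (3.3), $p+\hat A_{j-1}\ge p/S_{j-1}$, so $D/r\le(e^{x_0}-1)S_{j-1}$ at the $j$th point. Since $S_{j-1}/n_j\le2(S_{j-1}-S_j)$, part (b) follows. ∎

## 4. Example 1 continued

**Theorem 4.1.** *For each $x>0$, the supremum of $R$ over censored two-sample data sets is $\cosh^2(x/4)$.*

*Proof.* For $p<q$, let $K(p,q)$ be the supremum of $R$ over data sets with all $\rho_i\in\{p,q\}$. We know that $1\le K\le w$.

*Adding an initial block.* Fix a two-sample data set, and write $P_*,M_*,R_*$ for its functions $P_1,M_1,R_1$. Before it, place $k$ failures of type $q$, followed by $N_1$ censored subjects of type $p$ and $N_2$ of type $q$. Fix $0<b\le p$ and put
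$$u_1=\frac b{p+b},\qquad u_2=\frac b{q+b},\qquad\omega_i=\frac{\sqrt{u_i}}{\sqrt{u_1}+\sqrt{u_2}}.$$
Let $k\to\infty$ with $N_1/k\to\omega_1/u_1$ and $(N_2+k)/k\to\omega_2/u_2$. This is possible because $u_2<u_1\le1/2$ implies $\omega_2/u_2>1$.

In the variable $1/q-1/(q+A)$, the first $k-1$ values of $A$ can be integrated or maximized out explicitly. With $y=A(t_k)$ and $\Lambda(y)=y^k(p+y)^{-N_1}(q+y)^{-N_2-k}$, this gives
$$M_1=\frac{q^{-k}}{(k-1)!}\int_0^\infty\Lambda(y)\frac q{q+y}M_*(\rho+y)\frac{dy}y,$$
$$P_1=\frac{q^{-k}}{k^k}\max_{y>0}\Lambda(y)\frac q{q+y}P_*(\rho+y).$$

*The limit of the ratio.* As a function of $\log y$, the limit of $k^{-1}\log\Lambda$ is strictly concave. Its maximum is at $y=b$, with second derivative $-(1-u_1-u_2+\sqrt{u_1u_2})$. Also $k/(k+N_1+N_2)\to\sqrt{u_1u_2}$, so the product of the $k$ new constants $c(n_j)$ is asymptotic to $e^k(1-\sqrt{u_1u_2})^{-1/2}$. The one-dimensional Laplace method and Stirling's formula give
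$$R\longrightarrow\Big(\frac{1-\sqrt{u_1u_2}}{1-u_1-u_2+\sqrt{u_1u_2}}\Big)^{1/2}R_*(\rho+b).$$
Uniformly for $p$ bounded away from zero, the first factor is
$$1+\frac b2(p^{-1/2}-q^{-1/2})^2+O(b^2)=\frac{w(p,q)}{w(p+b,q+b)}\{1+O(b^2)\}.$$
Taking the supremum over the original data set,
$$(K/w)(p,q)\ge\{1+O(b^2)\}\,(K/w)(p+b,q+b).$$
Iterate this $l$ times with $b=B/l$, and let $l\to\infty$. We obtain $(K/w)(p,q)\ge1/w(p+B,q+B)$, which tends to one as $B\to\infty$. ∎

## 5. Example 2 continued

**Theorem 5.1.** *For uncensored data with $x>0$,*
$$R(\beta)\le\frac{\sinh(x/2)}{x/2}.$$
*For each $x$, the bound is approached as $n\to\infty$ by two samples whose responses alternate.*

*Proof.* Label the subjects in order of response, and put $N=n+1$. Since $\prod_{m\le n}c(m)=N^N/n!$, we have $R=n!\,M/(N^NP)$. By scale invariance, assume $\rho_i\in[e^{-x/2},e^{x/2}]$.

*Change of variables.* Let $\sigma(u)=2\sinh(u/2)$, and substitute $A(t_j)=\sigma(y_j)/\sigma(x-y_j)$, where $0=y_0<y_1<\dots<y_N=x$. With $u_j=y_j-y_{j-1}$,
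$$b_j=\frac{\sigma(x)\sigma(u_j)}{\sigma(x-y_{j-1})\sigma(x-y_j)},\qquad dA(t_j)=\frac{\sigma(x)\,dy_j}{\sigma(x-y_j)^2}.$$
Therefore
$$M=\int\Phi\,dy_1\cdots dy_n,\qquad P=\frac1{\sigma(x)}\max\,\Phi\prod_{j=1}^N\sigma(u_j),\tag{5.1}$$
where
$$\Phi=\prod_{i=1}^n\frac{\rho_i\sigma(x)}{\{(\rho_ie^{x/2}-1)e^{-y_i/2}+(1-\rho_ie^{-x/2})e^{y_i/2}\}^2}.$$
Both coefficients in each denominator are nonnegative. So $\Phi$ is log-concave on the simplex $\{u_j\ge0,\ \sum u_j=x\}$.

*The inequality.* Let $u^*$ maximize $\Phi\prod u_j$. It is an interior point, and the tangent plane of $\log\Phi$ there gives
$$\Phi(u)\le\Phi(u^*)\exp\Big(N-\sum_ju_j/u_j^*\Big).$$
Hence $M\le e^Ng(x)\Phi(u^*)\prod u_j^*$, where $g$ is the density of $V=\sum u_j^*E_j$ and the $E_j$ are independent standard exponential variables.

The gamma variable $\Gamma=\sum E_j$ is independent of $V/\Gamma$. Thus the density of $\log V$ is bounded by the maximum of the density of $\log\Gamma$. In particular, $xg(x)\le N^Ne^{-N}/n!$. Since $u\le\sigma(u)$, (5.1) gives
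$$M\le\frac{N^N}{n!\,x}\Phi(u^*)\prod_ju_j^*\le\frac{N^N}{n!}\,\frac{\sigma(x)}x\,P.$$

*Sharpness.* Let $n=2k$, with $\rho_i=e^{x/2}$ for odd $i$ and $\rho_i=e^{-x/2}$ for even $i$. Then $\Phi=C_ne^{-v}$, where $v=u_2+u_4+\dots+u_n$. Under the uniform distribution on the simplex, $v\to x/2$ in probability. So $M\sim C_ne^{-x/2}x^n/n!$.

Since $\log\sigma$ is concave, the maximum in (5.1) has all even spacings equal and all odd spacings equal. They are then $O(1/n)$, so $\prod\sigma(u_j)\sim\prod u_j$. By Pinsker's inequality,
$$\prod_ju_j=\Big(\frac vk\Big)^k\Big(\frac{x-v}{k+1}\Big)^{k+1}\le\Big(\frac xN\Big)^N\exp\Big\{-2N\Big(\frac vx-\frac kN\Big)^2\Big\}.$$
Thus $P\le\{1+o(1)\}C_ne^{-x/2}(x/N)^N/\sigma(x)$, and $\liminf R\ge\sigma(x)/x$. ∎

## 6. Inference from the profile likelihood

Two efficient estimators agree up to $o_P(n^{-1/2})$ under the model. Here the agreement is closer, and it does not require the model to hold.

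**Corollary 6.1.** *For each $K$ there is a constant $C$ with the following property. Suppose that $n\ge C$, that $|Z_i|\le K$ for all $i$, and that $P$ has a maximizer $\hat\beta$ with $|\hat\beta|\le K$ and $-\nabla^2\log P(\hat\beta)\succeq(n/K)I$. Then $M$ has a unique maximizer $\tilde\beta$, and $|\tilde\beta-\hat\beta|\le C/n$.*

*Proof.* By the envelope theorem,
$$\nabla\log P=\sum_iZ_i\Big\{\frac{(1+\delta_i)\rho_i}{\rho_i+\hat A(U_i)}-1\Big\}.$$
Each brace is holomorphic in $\rho$ and bounded on $\mathcal C_\theta$, because $\operatorname{Re}\hat A(U_i)>0$. Hence the third derivatives of $\log P$ are $O(n)$ on $|\beta|\le K+1$.

By Theorem 3.2(a), $\nabla\log M(\hat\beta)=O(1)$, and for large $n$ we have $-\nabla^2\log M\succeq nI/(2K)$ on a ball of fixed radius about $\hat\beta$. So $M$ has a strict local maximum within $O(1/n)$ of $\hat\beta$. Finally, $L$ is log-concave in $(\beta,\log b_1,\dots,\log b_J)$, and marginals of log-concave functions are log-concave (Prékopa's theorem). The local maximum is therefore the unique global one. ∎

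Our bounds also transfer the mixture confidence sequences of Robbins [15] to the profile likelihood. Write $P^{(n)}$, $M^{(n)}$ and $x_n(\beta)$ for the quantities based on the first $n$ subjects, and read $\sinh(0)/0$ as one.

**Corollary 6.2.** *Let independent uncensored responses follow the model, with arbitrary fixed covariates and a continuous unbounded baseline. Fix a probability distribution $\Pi$ and $0<\alpha<1$. With probability at least $1-\alpha$, the true value $\beta_0$ belongs, for all $n$ simultaneously, to*
$$\Big\{\beta:\ \frac{\sinh\{x_n(\beta)/2\}}{x_n(\beta)/2}\,P^{(n)}(\beta)>\alpha\int P^{(n)}\,d\Pi\Big\}.$$

*Proof.* The ranking of $n+1$ responses determines that of the first $n$. Hence $\int M^{(n)}d\Pi/M^{(n)}(\beta_0)$ is a nonnegative martingale with mean one in the filtration of rankings. By Ville's inequality, it stays below $1/\alpha$ with probability at least $1-\alpha$. Theorems 3.1 and 5.1 give
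$$\frac{P^{(n)}(\beta)}{P^{(n)}(\beta_0)}\le\frac{\sinh\{x_n(\beta_0)/2\}}{x_n(\beta_0)/2}\,\frac{M^{(n)}(\beta)}{M^{(n)}(\beta_0)}$$
for every $\beta$. Integrate with respect to $\Pi$. ∎

## 7. Discussion

The Cox identity between profiling and ranking survives in the proportional odds model up to a factor controlled by the largest odds ratio in the sample. The operator $I-\mathrm d_A\Psi$, whose inverse gives the derivatives of the implicit function in [5], determines this factor through its determinant. No contraction condition is needed for the comparison.

The proof of (3.1) also covers the model $\Pr(T>t\mid Z)=\{1+e^{\beta'Z}A(t)\}^{-\nu}$ for any known $\nu>0$. One replaces $1+\delta_i$ by $\nu+\delta_i$ and $n_j$ by $\nu n_j$. We have not treated tied failures or other transformation models. Corollary 6.2 is stated for uncensored data because, under general censoring, $M$ is not the sampling probability of the observed pattern.

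## Appendix: The likelihood of Murphy, Rossini and van der Vaart

Let $(j)$ be the subject who fails at $t_j$, and write $A_j=A(t_j)$ and $A_0=0$. The likelihood in [12] is $LQ$, where
$$Q=\prod_j\frac{\rho_{(j)}+A_j}{\rho_{(j)}+A_{j-1}}.$$
Put $P^\circ=\sup_ALQ$, and define $R^\circ$ as $R$ with $P^\circ$ in place of $P$.

The lower bound $R\ge1$ is special to (1.1). For two uncensored subjects, $P^\circ=(1+\sqrt{\rho_1/\rho_2})^{-2}$, so $R^\circ\to1/2$ as $\rho_1/\rho_2\to0$. A comparison free of $n$ still holds, although we do not claim that it is sharp.

**Theorem A.1.** *For every data set, $e^{-x}\le R^\circ(\beta)\le e^x\cosh^2(x/4)$.*

*Proof.* For $0\le s<1$, multiplying $L$ by $Q^s$ lowers the exponent of $(\rho_{(j)}+A_j)^{-1}$ from $2$ to $2-s$ and inserts a factor $(\rho_{(j)}+A_{j-1})^{-s}$. Step 1 of Section 3.1 therefore applies with $m=n_j-s$. The maximizer is unique and smooth in $s$, and (3.3) gives
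$$1+\frac{A_J}q\le\prod_j\Big(1+\frac1{n_j-s}\Big)\le1+\frac{A_J}p.$$
The middle term is the value of $Q$ at the maximizer for $\beta=0$. The value of $Q$ at the maximizer for $\beta$ lies between the same two endpoints, whose ratio is at most $e^x$. By the envelope theorem,
$$\Big|\frac d{ds}\log\frac{\max_A(LQ^s)(\beta,A)}{\max_A(LQ^s)(0,A)}\Big|\le x.$$
Since $Q\ge1$, we have $\max_ALQ^s\uparrow P^\circ$ as $s\uparrow1$. Integrating over $s$ gives $|\log R^\circ-\log R|\le x$. Now apply Theorem 3.1. ∎
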